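# Optimal Loss Bounds and the Optimal Regularizer for Universal Prediction of $m$-ary Sequences

Claude

*Autonomous unpublished manuscript*

***Abstract*—The guarantees of the form "loss at most $(1+\delta)L^*+b$" that a predictor of $m$-ary individual sequences can offer are determined, where $L^*$ is the loss of the best fixed letter. For the Hamming loss, the optimal $b$ is found exactly for all $m$ and $\delta$. For a class of losses that also contains the Lee, absolute-error and ultrametric losses, it is found up to an additive term that vanishes with $\delta$, and letter-dependent guarantees are described by a Kraft-type inequality. These bounds are attained by follow-the-regularized-leader, regularized by the quadratic entropy of the loss itself. Under a nondegeneracy condition, no other regularizer attains even the leading constant. The sharp constant in the minimax regret with many side-information states follows.**

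## I. Introduction

A decision maker observes letters $y_1,y_2,\ldots$ from $[m]=\{1,\ldots,m\}$, $m\ge2$. Before seeing $y_t$, she draws a guess from a pmf $p_t$ that depends on $y^{t-1}$. Guessing $i$ when the letter is $y$ costs $D_{iy}$. The matrix $D$ is symmetric, zero on the diagonal and positive elsewhere. The Hamming loss is $D_{iy}=\mathbb 1\{i\ne y\}$. Write

$$\widehat L=\sum_{t=1}^n (Dp_t)_{y_t},\qquad L_i=\sum_{t=1}^nD_{iy_t},\qquad L^*=\min_i L_i .$$

For $\delta>0$ and $b\in\mathbb R^m$, a predictor *achieves* $(\delta,b)$ if

$$\widehat L\le(1+\delta)L_i+b_i\quad\text{for all } n\ge0,\ y^n\in[m]^n,\ i\in[m].\tag{1}$$

A scalar $b$ stands for a constant vector, and $b^*(\delta)$ is the infimum of the achievable scalars.

Bhatt [1] extended the binary predictor of Feder, Merhav and Gutman (FMG) [2] to $m$ letters by viewing it as follow-the-regularized-leader (FTRL) with the $\ell_2^2$ regularizer, and showed that its Hamming regret is $\Theta(\sqrt n)$ for every $m$. That work asks for the extremal sequences, and for a principle that selects the right regularizer. Many regularizers give the same order of regret, so the second question requires sharp constants. We find them for the guarantee (1).

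The answer is expressed through Rao's *quadratic entropy* [3]:

$$H(p)=p^{\mathsf T}Dp,\qquad M=\max_{p\in\Delta^{m-1}}H(p).$$

Thus $H(p)$ is the expected loss between two independent draws from $p$. Call $D$ *equalizable* if, for every nonempty $S\subseteq[m]$, some pmf supported in $S$ makes every letter of $S$ a Bayes-optimal guess. The Hamming, Lee, absolute-error and ultrametric losses all have this property (Proposition 1).

*Theorem 1:* Let $D$ be equalizable and $\delta>0$.

1) If $\langle p,b\rangle\ge\frac{(1+\delta)^2}{4\delta}H(p)$ for every pmf $p$, then FTRL with regularizer $\frac{\langle p,b\rangle}{1+\delta}-\frac{H(p)}{4\delta}$ achieves $(\delta,b)$.

2) If any predictor achieves $(\delta,b)$, then $\langle p,b\rangle\ge\frac{1+\delta}{4\delta}H(p)$ for every pmf $p$.

3) The optimal scalar satisfies
$$\frac M{4\delta}+\frac M2\ \le\ b^*(\delta)\ \le\ \frac M{4\delta}+\frac M2+\frac{M\delta}4 .$$

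For the Hamming loss the remaining gap in part 3 can be closed. Let $k_{i,t}$ be the count of letter $i$ in $y^t$. Call a sequence *$r$-tight* if $\sum_i(k_{i,t-1}-k_{y_t,t-1})^+\le r$ at every step $t$.

*Theorem 2:* Under the Hamming loss, for all $m\ge2$ and $\delta>0$,

$$b^*(\delta)=\Big(1-\frac1m\Big)\max_{j\in\{1,2,\ldots\}}\{j-\delta j(j-1)\}.\tag{2}$$

For each integer $r\ge1$, the $m$-ary FMG predictor with constant weight $\eta=1/r$ attains a corner of this curve:

$$\widehat L\le\Big(1+\frac1{2r}\Big)L^*+\Big(1-\frac1m\Big)\frac{r+1}2 .\tag{3}$$

Equality holds exactly on the $r$-tight sequences whose largest final count exceeds every other count by at least $r$. Every predictor that guarantees (3) agrees with this one after every $r$-tight history.

The next theorem shows that the regularizer is forced. Its assumptions on $D$ hold for the Hamming loss and all losses near it.

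*Theorem 3:* Let $D$ be equalizable and nonsingular, with an equalizing pmf for $[m]$ of full support. Let $\psi$ be continuous on $\Delta^{m-1}$. Suppose that FTRL with regularizer $\lambda_j\psi$, $\lambda_j>0$, achieves $(\delta_j,b_j)$ for scalars with $\delta_j\to0$ and $b_j/b^*(\delta_j)\to1$. Then $\psi=c_0-c_1H$ for constants $c_0$ and $c_1>0$.

Finally, suppose an arbitrary state $s_t\in[K]$ is revealed before each guess, and let $L^*$ be the loss of the best map from states to letters. Let $R(K,\Lambda)$ be the minimax value of $\widehat L-L^*$ over sequences of any length with $L^*\le\Lambda$.

*Theorem 4:* For equalizable $D$, we have $R(K,\Lambda)\le\sqrt{KM\Lambda}+KM$. As $K\to\infty$ and $\Lambda/(KM)\to\infty$,

$$R(K,\Lambda)=(1+o(1))\sqrt{KM\Lambda},$$

uniformly in $m$ and $D$.

*Organization:* Section II gives examples of equalizable losses, defines the strategy and develops its potential. Section III proves the four theorems. Section IV compares them with earlier work and states what remains open.

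*Notation:* The probability simplex in $\mathbb R^m$ is $\Delta^{m-1}$, the standard basis vectors are $e_i$, and $\mathbf 1=\sum_ie_i$. We write $H(z)=z^{\mathsf T}Dz$ for every $z\in\mathbb R^m$. FTRL with regularizer $\psi$ plays a minimizer of $\langle p,L\rangle+\psi(p)$ over $\Delta^{m-1}$, where $L$ is the vector of past losses. Ties may be broken arbitrarily.

## II. Equalizable Losses and the Strategy

### A. Equalizable losses

For each nonempty $S$, fix a pmf $q_S$ supported in $S$ and a number $v_S$ such that

$$(Dq_S)_i=v_S\ \ (i\in S),\qquad (Dq_S)_i\ge v_S\ \ (i\notin S).\tag{4}$$

Their existence is the definition of equalizability.

*Proposition 1:* The following losses are equalizable.

1) Every ultrametric, including the Hamming loss.

2) Arc length between any $m$ points of a circle. This includes the Lee distance, absolute error on any $m$ reals, and every metric on three letters.

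3) For given $m$, every loss sufficiently close to the Hamming loss.

*Proof:* 1) We use induction on $|S|$; singletons are trivial. If $S$ has diameter $h>0$, the relation $D_{ij}<h$ divides $S$ into at least two classes $S_l$, at mutual distance $h$. Mix the $q_{S_l}$ with weights $w_l\propto1/(h-v_{S_l})$. A letter of $S_l$ then has expected loss $h-w_l(h-v_{S_l})$, which does not depend on $l$. If $y\notin S$ and $s\in S$ is nearest to $y$, then $D_{si}\le\max\{D_{sy},D_{yi}\}=D_{yi}$ for all $i\in S$. So $y$ is no better than $s$.

2) Scale the circumference to 2, and let $d$ be arc length. If $S$ contains two antipodal points, the uniform pmf on that pair makes all guesses equally good. Otherwise, let $f=-1$ on $S$ and $f=1$ on $S+1$, and interpolate linearly around the circle. Then $f(\theta+1)=-f(\theta)$. The slope of $f$ jumps by some $c_s\ge0$ at $s\in S$ and by $-c_s$ at $s+1$, and the $c_s$ are not all zero. The slope of $d(\cdot,s)$ jumps by $2$ at $s$ and by $-2$ at $s+1$. Hence $\sum_sc_sd(\cdot,s)-2f$ is constant, and $q_S\propto c$ satisfies (4).

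3) For the Hamming loss, the equalities in (4) and the normalization of $q_S$ form a nonsingular linear system. Its solution is positive on $S$, and the inequalities in (4) are strict. These properties survive small perturbations. ∎

From now on $D$ is equalizable.

*Lemma 1:* If $S\subseteq T$, then $v_S\le v_T$. If $\sum_iu_i=0$, then $H(u)\le0$. Moreover, $M=v_{[m]}$ and $D_{ij}\le2M$ for all $i,j$.

*Proof:* For $S\subseteq T$, (4) gives $v_T=q_S^{\mathsf T}Dq_T=q_T^{\mathsf T}Dq_S\ge v_S$.

Let $S_1=[m]$, and obtain $S_{l+1}$ from $S_l$ by deleting a letter to which $q_{S_l}$ gives positive mass. The vectors $q_{S_1},\ldots,q_{S_m}$ form a triangular basis. Write $u=\sum_la_lq_{S_l}$, so that $\sum_la_l=0$. With $v_l=v_{S_l}$ and $v_0=0$,

$$H(u)=\sum_{j,l}a_ja_lv_{\min\{j,l\}}=\sum_{l=1}^m(v_l-v_{l-1})\Big(\sum_{j\ge l}a_j\Big)^2\le0,$$

since the first term vanishes and the others are nonpositive.

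Every pmf $p$ now satisfies $H(p)=v_{[m]}+H(p-q_{[m]})\le v_{[m]}$, with equality at $q_{[m]}$. Lastly, $D_{ij}/2=H((e_i+e_j)/2)\le M$. ∎

In particular, $M=1-1/m$ for the Hamming loss, $M=\lfloor m^2/4\rfloor/m$ for the Lee loss, and $M=(m-1)/2$ for absolute error on $[m]$.

### B. The strategy and its potential

Throughout, put

$$r=\frac1{2\delta},\qquad N=r+\frac12=(1+\delta)r .$$

For $X\in\mathbb R^m$ and $\rho\ge0$, define

$$\Phi_X(\rho)=\min\Big\{\langle z,X\rangle-\tfrac12H(z):\ z\ge0,\ \textstyle\sum_iz_i=\rho\Big\},\tag{5}$$

$$\mu_X(\rho)=\min_{S\ne\emptyset}\{\langle q_S,X\rangle-\rho v_S\}.\tag{6}$$

The function $\mu_X$ is concave and nonincreasing, and $\mu_X(0)=\min_iX_i$.

A minimizer $z$ in (5) is called *optimal for $(X,\rho)$*. The strategy of Theorem 1 plays $z/r$, where $z$ is optimal for $\big(L+\frac b{1+\delta},\,r\big)$.

Given $z$, call a letter *active* if it minimizes $(X-Dz)_i$. By Lemma 1, problem (5) is convex. So a feasible $z$ is optimal exactly when every letter in its support is active.

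*Lemma 2:* Let $z$ be optimal for $(X,\rho)$, $\rho>0$, with support $S$ and active set $A$. Write $\mu=\mu_X(\rho)$.

1) We have $\min_i(X-Dz)_i=\mu=\langle q_A,X\rangle-\rho v_A$ and $\Phi_X(\rho)=\rho\mu+H(z)/2$.

2) If $s\ge0$ and $z-sq_S\ge0$, then $z-sq_S$ is optimal for $(X,\rho-s)$.

3) We have $\Phi_X(\rho)=\int_0^\rho\mu_X(s)\,ds$.

4) If $y\in A$ and $X'=X+De_y$, then $z+e_y$ is optimal for $(X',\rho+1)$, and
$$\mu_{X'}(\rho+1)=\mu,\qquad \Phi_{X'}(\rho+1)=\Phi_X(\rho)+\mu+(Dz)_y .\tag{7}$$

*Proof:* For every nonempty $T$, (4) gives

$$\min_i(X-Dz)_i\le\langle q_T,X-Dz\rangle\le\langle q_T,X\rangle-\rho v_T .$$

Both inequalities are equalities for $T=A$. It follows that the minimum is $\mu$ and that $\langle z,X\rangle=\rho\mu+H(z)$. This proves 1).

Both $X-Dz$ and $Dq_S$ attain their minima at every letter of $S$. The same is then true of $X-D(z-sq_S)$, which proves 2).

Increase $s$ until a coordinate vanishes, replace $S$ by the new support, and continue. We call this operation *peeling*. It removes mass at unit rate, preserves optimality, and reaches $0$ after at most $m$ stages. When the remaining mass is $\rho'$, the objective has derivative $-\mu_X(\rho')$ along this path, by 1). Integration gives 3).

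Finally, $X'-D(z+e_y)=X-Dz$ and $H(z+e_y)=H(z)+2(Dz)_y$. Together with 1), these prove 4). ∎

### C. The Hamming case

Here $H(p)=1-\|p\|_2^2$ on the simplex. For scalar $b$, our strategy is therefore the FMG predictor of [1] with $\eta=1/r$.

If $X=Dk$ for a count vector $k$, the unique optimal vector has $z_i=(k_i-\theta)^+$, where $\theta=\theta_k(\rho)$ solves $\sum_i(k_i-\theta)^+=\rho$. Moreover,

$$\mu_X(\rho)=\sum_ik_i-\rho-\theta_k(\rho).\tag{8}$$

A letter $y$ is active exactly when $k_y\ge\theta$, that is, when $\sum_i(k_i-k_y)^+\le\rho$. It lies in the support exactly when this inequality is strict.

*Remark 1:* The condition that $\langle p,b\rangle\ge cH(p)$ for all pmfs $p$ is equivalent to the existence of a pmf $\pi$ with

$$b_i\ge c\,\big(2(D\pi)_i-H(\pi)\big)\quad\text{for all } i .$$

Sufficiency follows from $H(p-\pi)\le0$. For necessity, let $\pi$ minimize $\langle p,b\rangle-cH(p)$ and use the first-order conditions. The right side is a kernel score [4]; for the Hamming loss it is the Brier score $c\|e_i-\pi\|_2^2$. It plays the part that the code length $\log(1/\pi_i)$ plays in Kraft's inequality.

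## III. Upper and Lower Bounds

Both bounds come from (7). The upper bound estimates integrals of the concave function $\mu$ by tangents, and the lower bound estimates them by chords.

### A. Upper bound

*Lemma 3:* Let $z$ be optimal for $(X,r)$. For every letter $y$, with $X'=X+De_y$,

$$(Dz)_y\le\Phi_{X'}(N)-\Phi_X(N).$$

*Proof:* Write $\mu=\mu_X(r)$. Suppose first that $y$ is active. Then $\langle q_A,X'\rangle=\langle q_A,X\rangle+v_A$. Taking $S=A$ in (6) gives

$$\mu_X(r+s)\le\mu-sv_A,\qquad \mu_{X'}(r+1-s)\le\mu+sv_A\qquad(0\le s\le\tfrac12).$$

By (7) and Lemma 2.3,

$$\Phi_{X'}(N)-\Phi_X(N)=\mu+(Dz)_y-\int_0^{1/2}\big[\mu_X(r+s)+\mu_{X'}(r+1-s)\big]ds\ \ge\ (Dz)_y .$$

If $y$ is inactive, lower $X_y$ until $y$ becomes active. The vector $z$ stays optimal. It therefore suffices to show that $f_1-f_0$ is nondecreasing, where

$$f_0(s)=\Phi_{X+se_y}(N),\qquad f_1(s)=\Phi_{X'+se_y}(N).$$

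Put also $f_2(s)=\Phi_{X'+se_y}(N+1)$. These three functions are concave, nondecreasing and Lipschitz. At almost every $s$ all three are differentiable, and each derivative equals the $y$-coordinate of any corresponding optimal vector. Fix such an $s$.

If $f_0'(s)=0$, then $f_1'(s)\ge f_0'(s)$. If $f_0'(s)>0$, then $y$ is in the support of an optimal vector for $(X+se_y,N)$, and Lemma 2.4 gives $f_2'(s)=f_0'(s)+1$. On the other hand,

$$f_2(s)-f_1(s)=\int_N^{N+1}\mu_{X'+se_y}(\rho)\,d\rho$$

is 1-Lipschitz in $s$, by (6). Hence $f_1'(s)\ge f_2'(s)-1=f_0'(s)$. ∎

Let $\beta=b/(1+\delta)$. Sum Lemma 3 along the sequence and test (5) with $z=Ne_i$. This gives

$$r\widehat L\le\Phi_{L+\beta}(N)-\Phi_\beta(N)\le N(L_i+\beta_i)-\Phi_\beta(N).$$

The hypothesis of Theorem 1.1 says precisely that $\Phi_\beta(N)\ge0$. Dividing by $r$ proves that part. The choice $b=M(1+\delta)^2/(4\delta)$ gives the upper bound in Theorem 1.3.

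### B. Lower bound for every predictor

Define a second potential,

$$\Psi(X)=\Phi_X(r)+\tfrac12\mu_X(r).$$

Since $\mu_0(\rho)=-\rho M$, we have $\Psi(0)=-Mr(r+1)/2$.

*Lemma 4:* Let $z$ be optimal for $(X,r)$, let $y$ be active, and put $X'=X+De_y$. Then

$$\Psi(X')-\Psi(X)\le(Dz)_y .$$

Equality holds if $\mu_{X'}$ is affine on $[r,r+1]$.

*Proof:* By (7) and Lemma 2.3,

$$\Psi(X')-\Psi(X)-(Dz)_y=\frac{\mu_{X'}(r)+\mu_{X'}(r+1)}2-\int_r^{r+1}\mu_{X'}(\rho)\,d\rho .$$

Both claims follow because $\mu_{X'}$ is concave. ∎

We now construct a random sequence, which we call the *ruin source*. Start with any $X_0$ and any $z_0$ optimal for $(X_0,r)$. While $S=\operatorname{supp}z_{t-1}$ has at least two letters, do the following.

- Draw $Y_t\sim q_S$ and set $X_t=X_{t-1}+De_{Y_t}$.
- Obtain $z_t$ by peeling one unit of mass from $z_{t-1}+e_{Y_t}$.

By Lemma 2, $z_t$ is optimal for $(X_t,r)$. The supports never grow. Let $\tau$ be the first time at which the support is a singleton.

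We claim that $\mathsf E\tau<\infty$. If $|S|\ge2$, then $q_S$ is not a point mass, because the off-diagonal losses are positive. Choose $y$ with $0<q_S(y)<1$. While the support stays $S$, each occurrence of $y$ raises $z_y$ by $1-q_S(y)$. As $z_y\le r$, a run of $y$'s of bounded length forces the support to shrink. So $\tau$ has a geometric tail.

By (4), every predictor has conditional expected loss at least $v_S$ at step $t$. By Lemma 4, the conditional expected increment of $\Psi$ is at most $q_S^{\mathsf T}Dz_{t-1}=rv_S$. Optional stopping gives

$$r\,\mathsf E\widehat L\ \ge\ \mathsf E\Psi(X_\tau)-\Psi(X_0).\tag{9}$$

At time $\tau$ we have $z_\tau=re_i$ for some $i$. Lemma 2.1 then gives $\Psi(X_\tau)=NX_{\tau,i}\ge N\min_jX_{\tau,j}$. Thus

$$\mathsf E\Big[\widehat L-(1+\delta)\min_jX_{\tau,j}\Big]\ \ge\ -\Psi(X_0)/r.\tag{10}$$

Taking $X_0=0$ gives $b^*(\delta)\ge M(r+1)/2$, the lower bound in Theorem 1.3.

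Next, suppose that $(\delta,b)$ is achieved, and take $X_0=\beta=b/(1+\delta)$. Then (1) and (10) force $\Psi(\beta)\ge0$. Since $\mu_\beta$ is nonincreasing, $\mu_\beta(r)\le\Phi_\beta(r)/r$, and so $\Psi(\beta)\le(1+\delta)\Phi_\beta(r)$. Hence $\Phi_\beta(r)\ge0$, which is the assertion of Theorem 1.2. This completes the proof of Theorem 1. ∎

The ruin source can also be started after an arbitrary history, with $X_0$ equal to its loss vector $L$. By (10), a predictor that achieves $(\delta,b)$ for a scalar $b$ must therefore satisfy, after every history,

$$\widehat L\le\frac{\Psi(L)-\Psi(0)}r+\sigma,\qquad \sigma:=b-\frac{M(r+1)}2\ge0 .\tag{11}$$

*Remark 2:* Between eliminations, $z_t=z_{t-1}+e_{Y_t}-q_S$. Each surviving letter pays its stake, and one of them takes the pot. For the Hamming loss and integer $r$, this resembles the classical ruin game with several players; see, for example, [5]. The use of a quadratic martingale to estimate its duration, as in Section III-E, is also classical.

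### C. The exact bound for the Hamming loss

Let $r$ be a positive integer and $X=Dk$ with integer counts $k$. Write $X'=X+De_y$, and let $z$ be optimal for $(X,r)$. We claim that

$$\Psi(X')-\Psi(X)\ge(Dz)_y,\quad\text{with equality exactly when $y$ is active.}\tag{12}$$

For any integer count vector $k$, the breakpoints of $\theta_k$ lie among the integers $\sum_i(k_i-k_j)^+$. By (8), $\mu_{X'}$ is thus affine on $[r,r+1]$, and Lemma 4 settles the active case.

Let $y$ be inactive, so that $(Dz)_y=r$. For $0\le s\le1$, let $z(s)$ and $\theta(s)$ be the optimal vector and threshold for counts $k+se_y$ and mass $r$. Then $\theta(s)$ is nondecreasing and $\theta(0)>k_y$. The derivative of $\Phi_{X+sDe_y}(r)$ in $s$ is $r-z_y(s)$. Together with (8), this gives

$$\Psi(X')-\Psi(X)-r=\frac12-\int_0^1z_y(s)\,ds-\frac{\theta(1)-\theta(0)}2.\tag{13}$$

Put $a=z_y(1)$. If $a=0$, then $z_y\equiv0$ and $\theta$ is constant, so (13) equals $1/2$. If $a>0$, then $\theta(1)=k_y+1-a$. So $\theta(s)$ stays in $(k_y,k_y+1)$ and crosses no other count. If $J$ other letters lie above it, then

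$$z_y(s)=\tfrac J{J+1}\,(k_y+s-\theta(0))^+ .$$

This function is convex and vanishes at $0$, so its integral is at most $a/2$. Also $\theta(1)-\theta(0)<1-a$. Hence (13) is positive, and (12) is proved.

*The bound and its equality cases.* Summing (12) and using $\mu_L\le L^*$ gives

$$r\widehat L\le\Psi(L)-\Psi(0)\le NL^*+Mr(r+1)/2,$$

which is (3). The first inequality is an equality exactly on $r$-tight sequences. The second is an equality exactly when $\mu_L(r)=L^*$. By (8), this means $\theta_k(r)=\max_ik_i-r$, that is, the leader is ahead by at least $r$.

*The curve.* The right side of (2) interpolates linearly between the points $\big(\frac1{2r},\frac{M(r+1)}2\big)$, $r=1,2,\ldots$, and equals $M$ for $\delta\ge1/2$. Averaging two predictors averages their guarantees, and a guarantee stays valid when $\delta$ increases. So (3) proves "$\le$" in (2).

For "$\ge$", fix an integer $j\ge2$. Started at $X_0=0$, the ruin source draws uniformly from $\{y:\sum_i(k_i-k_y)^+<r\}$. It is therefore the same source for every real $r\in(j-1,j]$. For this source and any fixed predictor, (10) gives

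$$\mathsf E\widehat L-(1+\delta)\mathsf EL^*\ge\frac M{4\delta}+\frac M2\qquad\text{for }\ \frac1{2j}\le\delta<\frac1{2j-2}.$$

By continuity this also holds at the right endpoint. The left side is affine in $\delta$, so it dominates the chord through the two endpoint values, as required. For $\delta\ge1/2$, a single uniformly random letter shows that $b^*(\delta)\ge M$.

*Uniqueness.* A predictor that guarantees (3) satisfies (11) with $\sigma=0$. Suppose it has agreed with FMG along an $r$-tight history. By (12), inequality (11) is an equality for that history. Append any active letter $y$. Then (11) and (12) give $1-p(y)\le1-p^{\rm FMG}(y)$ for the next prediction $p$. Since $p^{\rm FMG}$ is supported on the active letters, $p=p^{\rm FMG}$. Induction completes the proof of Theorem 2. ∎

### D. Uniqueness of the regularizer

We first show that on the ruin source, every nearly optimal predictor must incur nearly the same losses as our strategy. The proof is a square-function estimate in the style of Burkholder [6].

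*Lemma 5:* Let a predictor achieve $(\delta,b)$ for a scalar $b$, and let $\sigma$ be as in (11). Run the ruin source from $X_0=0$ and $z_0=rq_{[m]}$. Put

$$d_t=\big(D(p_t-z_{t-1}/r)\big)_{Y_t},\qquad V=\sum_{t\le\tau}\mathsf E[d_t^2\mid Y^{t-1}].$$

Then $\mathsf P(V\ge a^2)\le5\sigma/a$ for every $a\ge2M$.

*Proof:* We may assume $\sigma<a$. Let $U_t=\sigma-\sum_{s\le t\wedge\tau}d_s$. By (11) and Lemma 4, $U_t\ge0$. By (4), $\mathsf E[d_t\mid Y^{t-1}]\ge0$, so $U$ is a supermartingale. If $\nu$ is the first time that $U_t\ge a$, then $\mathsf P(\nu<\infty)\le\sigma/a$.

As $|d_t|\le2M\le a$, the process stays in $[0,2a]$ up to time $\nu$. On this interval $f(u)=4au-u^2$ is nonnegative and nondecreasing. For $t\le\tau$,

$$f(U_t)=f(U_{t-1})-f'(U_{t-1})d_t-d_t^2 .$$

Hence $\mathsf E\sum_{t\le\nu\wedge\tau}d_t^2\le f(\sigma)\le4a\sigma$. Markov's inequality gives $\mathsf P(V\ge a^2,\ \nu=\infty)\le4\sigma/a$. ∎

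*Proof of Theorem 3:* Put $r_j=1/(2\delta_j)$ and $q=q_{[m]}$. By Theorem 1.3, $\sigma_j=o(r_j)$. Lemma 5 then gives

$$V/r_j^2\to0\quad\text{in probability.}\tag{14}$$

Until the first elimination,

$$w_t:=z_t/r_j=q+\frac1{r_j}\sum_{s\le t}(e_{Y_s}-q),$$

and $X_t-Dz_t$ is a constant vector. During this period $p_{t+1}$ minimizes

$$F(p;w_t,\alpha_j):=(1-\alpha_j)\langle p,Dw_t\rangle+\alpha_j\psi(p),\qquad \alpha_j=\frac{\lambda_j}{r_j+\lambda_j}.$$

If $\psi$ is constant, we take $\alpha_j=0$ instead. Pass to a subsequence with $\alpha_j\to\alpha\in[0,1]$.

We claim that every $w$ in the relative interior of the simplex minimizes $F(\cdot;w,\alpha)$. Suppose some $w$ does not. By continuity, there are $\varepsilon>0$ and a relatively open ball $B$ around $w$ with the following property. For large $j$ and all $w'\in B$, every minimizer of $F(\cdot;w',\alpha_j)$ is at distance at least $\varepsilon$ from $w'$. Since $D$ is nonsingular and $q$ has full support, each visit to $B$ before the first elimination adds at least some fixed $c>0$ to $V$.

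By Donsker's theorem, the unstopped walk, with time scaled by $r_j^2$, converges to a Brownian motion started at $q$. Its covariance $\operatorname{diag}(q)-qq^{\mathsf T}$ is nondegenerate on the affine hull of the simplex. With positive probability, this Brownian motion stays in the interior during $[0,2]$ and in $B$ during $[1,2]$. That event is open in the uniform topology. Hence $\liminf_j\mathsf P\big(V\ge c(r_j^2-2)\big)>0$, contradicting (14). The claim follows.

If $\alpha=0$, the claim makes $Dw$ a constant vector for every interior $w$. This is impossible for nonsingular $D$. So $\alpha>0$, and in particular $\psi$ is not constant. If $\alpha=1$, the claim makes $\psi$ constant. Thus $0<\alpha<1$.

Let $g=\frac\alpha{1-\alpha}\psi+\frac12H$. The claim gives $g(w')-g(w)\ge H(w'-w)/2$ for all interior $w,w'$. Exchanging the two points gives $|g(w')-g(w)|=O(\|w'-w\|^2)$. So $g$ is constant on the interior, and by continuity on the whole simplex. ∎

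### E. Minimax regret with side information

*Proof of Theorem 4:* Run the strategy separately for each state. By Section III-A, the regret is at most

$$\delta\Lambda+KM\Big(\frac1{4\delta}+\frac12+\frac\delta4\Big).$$

The minimum over $\delta$ is $\sqrt{KM(\Lambda+KM/4)}+KM/2\le\sqrt{KM\Lambda}+KM$.

For the lower bound, first consider one run of the ruin source from $X_0=0$ and $z_0=rq_{[m]}$. Let $v_t=v_{\operatorname{supp}z_t}$, and let

$$G=\sum_{t\le\tau}(Dz_{t-1})_{Y_t}/r$$

be the loss of our strategy. Then $\mathsf EG=\mathsf E\sum_{t\le\tau}v_{t-1}$.

Adding $e_{Y_t}$ raises $H(z)$ by $2rv_{t-1}$ in conditional expectation. Peeling at mass $\rho$ and support $S$ lowers it at rate $2\rho v_S$. So peeling one unit lowers it by an amount between $(2r+1)v_t$ and $(2r+1)v_{t-1}$. Summing over $t$, with $H(z_\tau)=v_\tau=0$, gives

$$H(z_0)\le\mathsf EG\le H(z_0)+(2r+1)v_0 .$$

That is, $Mr^2\le\mathsf EG\le M(r+1)^2$. The same argument bounds the conditional expectation of the remaining part of $G$, at any time, by $M(r+1)^2$. Each term of $G$ is at most $2M$, so expanding the square gives $\mathsf EG^2\le4M^2(r+1)^4$.

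By Lemmas 4 and 3, on every path,

$$(1+\delta)L^*+\frac{M(r+1)}2\ \le\ G\ \le\ (1+\delta)L^*+\frac{M(1+\delta)^2}{4\delta}.$$

Therefore, as $r\to\infty$ and with an absolute implied constant,

$$\mathsf EL^*=Mr^2(1+O(1/r)),\qquad \operatorname{Var}L^*\le4M^2(r+1)^4.\tag{15}$$

Fix $\varepsilon\in(0,1)$ and define $r$ by $KM(r+1)^2=(1-\varepsilon)\Lambda$, so that $r\to\infty$. Perform $K$ independent runs in succession, one per state. Let $W$ be the sum of their final values of $L^*$. By (15) and Chebyshev's inequality, $W/\Lambda\to1-\varepsilon$ in probability, uniformly in $m$ and $D$.

Stop the sequence early if the running total of $L^*$ exceeds $\Lambda-2M$. One step adds at most $2M$, so the stopped sequence always has $L^*\le\Lambda$. The event $E=\{W\le\Lambda-2M\}$, on which all runs finish, has probability tending to 1.

For every $X$ we have $\mu_X\ge\min_iX_i+\mu_0$, and so $\Psi(X)-\Psi(0)\ge N\min_iX_i$. For a finished run, Section III-B improves this by the additional term $Mr(r+1)/2$. Apply the argument for (9) to the sum of the $K$ potentials. For every predictor it yields

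$$\mathsf E[\widehat L-L^*]\ \ge\ \mathsf E\Big[\mathbb 1_E\Big(\frac W{2r}+\frac{KM(r+1)}2\Big)\Big]=(1-o(1))\sqrt{(1-\varepsilon)KM\Lambda}.$$

Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## IV. Discussion

For equalizable losses, the regularizer sought in [1] can be read off the loss: it is $-\mathsf E D_{YY'}$, with $Y,Y'$ drawn independently from the prediction. For the Hamming loss this is the $\ell_2^2$ regularizer. Theorem 3 shows that no choice of constant weight makes the entropic regularizer optimal there, even to leading order.

*Order-optimal bounds.* Regret that does not grow with the alphabet is known for sparse gains [7] and for $m$-ary prediction [1]. It is also known for multiclass Littlestone classes [8], where the optimal order was recently obtained in [9]. For binary classes, [10] determines the order of the regret in terms of $L^*$. General constructions of regularizers [11], [12] are optimal up to constant or logarithmic factors. These results do not determine the leading constant or single out a regularizer.

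*Exact results.* Cover [13] solved binary prediction at a fixed horizon. Guarantees of the form (1) were characterized by Vovk [14] for pools of experts of arbitrary size, where the additive term is proportional to the logarithm of the pool size. The experts game with a loss budget has a random-walk solution [15]. Closed forms are known for small numbers of experts (see, for example, [16]), and Koolen [17] found the frontier of expert-dependent regret bounds for two experts. The factor $1+\frac1{2r}$ in (3) has a counterpart in the ratio $2+\frac1{2r}$ for migrating a page of size $r$ on trees and uniform networks [18], [19]. In that problem both players pay for movement and the additive term is disregarded. To our knowledge, formula (2) for $m\ge3$, the inequalities of Theorem 1 for equalizable losses, and the uniqueness theorem are new.

*Open questions.* Since $L^*\le\langle q_{[m]},L\rangle=Mn$, Theorem 4 with $K=1$ gives regret at most $M(\sqrt n+1)$ at a known horizon $n$. We have not determined the optimal constant in that formulation for $m\ge3$. The extension of Cover's formula stated in [1, Eq. (29)] cannot supply it for all $m$. At fixed $n$, its right side tends to 1 as $m\to\infty$, whereas the minimax regret is at least its binary value, which has order $\sqrt n$. Section III-B suggests that the least favorable source eliminates letters in that problem too. It also remains to find the optimal regularizer for losses that are asymmetric or not equalizable, such as squared error on three or more points.
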